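# Sign-Rank $d+1$ vs. Sign-Rank $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to a constant factor, the discrepancy of a boolean matrix measures how well it correlates with matrices of sign-rank 1. Hatami, Hosseini and Lovett showed that this correlation can be exponentially small for a matrix of sign-rank 3. We prove that an exponential gap separates any two consecutive sign-ranks from 2 on. For every fixed $d\ge2$ we give an explicit $2^n\times 2^n$ matrix of sign-rank at most $d+1$, and a distribution under which its correlation with every matrix of sign-rank at most $d$ is $2^{-\Omega(n)}$. The same bound holds against every matrix of VC dimension at most $d-1$.

In learning theory, this means that no feature map into $\mathbb R^{d-1}$, continuous or not, lets linear or bounded-degree polynomial classifiers weakly learn half-spaces in $\mathbb R^d$ in the distribution-free setting.

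In communication complexity, it means that a function of sign-rank $d+1$ can require $\Omega(n)$ randomized queries to oracles of sign-rank $d$. Moreover, for every class of oracles that avoids some fixed submatrix, there is a function of constant sign-rank that requires $\Omega(n)$ randomized queries to that class.

## 1 Introduction

A *boolean matrix* is a matrix with entries in $\{-1,1\}$, and we identify a two-player function with its matrix. The *sign-rank* $\mathbf{rk}_\pm(A)$ is the least rank of a real matrix $R$ with $A_{u,v}R_{u,v}>0$ for all $u,v$. For a distribution $\nu$ on the entries, write

$$\mathrm{Corr}_\nu(A,B)=\left|\mathbb E_{(u,v)\sim\nu}[A_{u,v}B_{u,v}]\right|,$$

and define

$$\mathrm{Disc}_r(A)=\min_\nu\ \max_{B:\ \mathbf{rk}_\pm(B)\le r}\mathrm{Corr}_\nu(A,B).$$

The usual *discrepancy* $\mathrm{Disc}(A)$ is obtained by letting $B$ range over indicators of combinatorial rectangles. A boolean matrix of rank one is a signed sum of four rectangles, and a rectangle is an average of four such matrices. Hence $\mathrm{Disc}(A)\le \mathrm{Disc}_1(A)\le4\,\mathrm{Disc}(A)$.

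Hatami, Hosseini and Lovett [16] asked whether constant sign-rank makes a function easy for randomized protocols. They showed that it does not, by finding an $n$-bit function of sign-rank 3 and discrepancy $2^{-\Omega(n)}$. This identifies points and half-planes as one source of hardness. It leaves open whether higher dimensions contain any other.

**Problem 1.1.** Is there a fixed $r$ such that every function of constant sign-rank has an efficient randomized protocol, given an oracle for functions of sign-rank $r$?

A much more modest goal is to save a single dimension while keeping a small advantage over guessing.

**Problem 1.2.** Is there a $d\ge 2$ such that every $n$-bit function of sign-rank $d+1$ has $\mathrm{Disc}_d\ge 2^{-o(n)}$?

In several neighbouring situations, randomness does remove dimensions.

- *Greater-than.* Every function of sign-rank 2 has $\mathrm{Disc}_1\ge n^{-O(1)}$ [22, 16]. More generally, any fixed boolean combination of comparisons, such as membership in an axis-parallel box of fixed dimension, has a randomized protocol of cost $O(\log n)$.
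- *Large margin.* If points and half-spaces in any dimension have constant margin, then projecting them onto a random line retains a constant advantage.
- *Integer equations.* In any fixed dimension, the equation $\langle a,b\rangle=0$ between $n$-bit integer vectors can be tested with $O(\log n)$ bits by reducing modulo a random prime [8].

We show that the answer to both problems is negative. By the *VC dimension* of a matrix we mean the smaller of the VC dimensions of its set of rows and its set of columns.

**Theorem 1.3 (Main Theorem).** *Let $d\ge2$ and $n\ge d\log(8d)$. There are an explicit function $f_d:\{0,1\}^n\times\{0,1\}^n\to\{-1,1\}$, of sign-rank at most $d+1$ and VC dimension at most $d$, and an explicit distribution $\nu$, such that*

$$\mathrm{Corr}_\nu(f_d,B)=O\big(d^2n\cdot2^{-n/d^2}\big)$$

*for every boolean matrix $B$ that has sign-rank at most $d$ or VC dimension at most $d-1$.*

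The implied constant is absolute. So the bound is $2^{-\Omega(n)}$ for fixed $d$, and it is $2^{-\Omega(n/d^2)}$ for all $d\le c\sqrt{n/\log n}$, where $c>0$ is a small constant. Neither condition on $B$ can be relaxed by one, as $B=f_d$ shows. The first example above shows that $d\ge2$ is necessary. For $d=2$ the theorem is close to that of [16], and the substance of our result is the case $d\ge3$.

The function $f_d$ is half-space membership on a grid in $\mathbb R^d$. Alice holds a point, Bob holds a non-vertical hyperplane, and they decide whether the point lies above the hyperplane. The parameters are given in Section 1.5.

### 1.1 Connections to learning theory

A common way to learn a class is to map the examples to a few real features and then fit a simple classifier to the features. Can half-spaces in $\mathbb R^d$ be learned in this way from $d-1$ features? The feature map may be arbitrary. For instance, it may interleave the digits of two coordinates and so lose no information. We also ask only for a *weak* learner, since boosting turns a small advantage on every distribution into high accuracy.

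Our result rules this out, even if the classifier is a polynomial threshold function of exponentially large degree.

**Corollary 1.4.** *Let $d\ge2$ and $n\ge d\log(8d)$. There are a set $\mathcal X$ of at most $2^n$ points in $\mathbb R^d$, a distribution over half-spaces $v$, and for each $v$ a distribution $\nu_v$ on $\mathcal X$, with the following property. Take any map $\phi:\mathcal X\to\mathbb R^{d-1}$ and any classifiers $h_v:\mathbb R^{d-1}\to\{-1,1\}$. Then the error of $h_v\circ\phi$ in predicting membership in $v$ under $\nu_v$, averaged over $v$, is at least*

1. *$\frac12-O(d^2n\cdot2^{-n/d^2})$, if every $h_v$ is a half-space;*
2. *$\frac12-O(d^4Dt\cdot2^{-n/(4d^2)})$, if every $h_v$ is determined by the signs of $t\ge1$ polynomials of degree at most $D$, where $D\ge1$.*

As usual in distribution-free learning, the distribution of the examples depends on the target, while the feature map does not. By averaging, the bounds also hold for random feature maps.

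Theorem 1.3 also limits boosting from a base class of bounded VC dimension, the setting of [3]. If $f_d$ is the strict majority of $t$ matrices, then one of them has correlation at least $1/t$ with $f_d$. Hence, for fixed $d$, expressing the half-spaces of Corollary 1.4 as majority votes over any base class of VC dimension $d-1$ requires $2^{\Omega(n)}$ voters.

### 1.2 Connections to communication complexity

Let $\mathcal O$ be a class of boolean matrices. In a *query* to $\mathcal O$, the protocol names a matrix in $\mathcal O$, Alice chooses a row as a function of her input, Bob chooses a column as a function of his, and both learn the entry. A randomized oracle protocol uses public coins, and pays one unit for each query and for each bit of ordinary communication.

**Corollary 1.5.** *Let $d\ge 2$ and $n\ge d\log(8d)$. Let $\mathcal O$ consist of all matrices of sign-rank at most $d$ and all matrices of VC dimension at most $d-1$. If a randomized protocol with oracle $\mathcal O$ has cost $q$ and computes $f_d$ on every input with probability at least $\frac12+\eta$, where $\eta>0$, then*

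$$(q+1)\log d+\log(1/\eta)=\Omega(n/d^2).$$

For fixed $d$ this is an optimal $\Omega(n)$ bound, both for bounded-error protocols and for weakly unbounded-error protocols, which are charged $q+\log(1/\eta)$.

Constant sign-rank is equivalent to constant unbounded-error communication complexity [24]. Corollary 1.5 says that these functions form a strict hierarchy under randomized reductions of cost $o(n)$. In particular, none of them is complete. In fact, no oracle with a forbidden pattern makes all of them easy.

**Corollary 1.6.** *Fix a boolean matrix $H$, and let $\mathcal O$ be the class of matrices that do not contain $H$ as a submatrix, in any order of rows and columns. There is a family of $n$-bit functions of sign-rank $O_H(1)$ for which every bounded-error randomized protocol with oracle $\mathcal O$ has cost $\Omega_H(n)$.*

### 1.3 Implications regarding approximate sign-rank

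The *$\epsilon$-probabilistic sign-rank* of $A$ is the least $r$ such that some random matrix of sign-rank at most $r$ errs on each entry of $A$ with probability at most $\epsilon$ [2, 19]. The *$\epsilon$-approximate sign-rank* of Chornomaz, Moran and Waknine [9] allows only the vectors on one side of the representation to be random. It lies between the probabilistic sign-rank and the sign-rank [5, Section 1.3].

Theorem 1.3 determines both quantities exactly for half-spaces, for almost the whole range of errors.

**Corollary 1.7.** *There is an absolute constant $C$ such that the following holds for $d\ge2$ and $n\ge d\log(8d)$. If $0\le\epsilon<\frac12-Cd^2n\cdot2^{-n/d^2}$, then the $\epsilon$-probabilistic sign-rank and the $\epsilon$-approximate sign-rank of $f_d$ both equal $d+1$.*

### 1.4 Related work

The comparison of sign-rank with discrepancy goes back to Babai, Frankl and Simon [4]. Separations with sign-rank polynomial in $n$ were obtained in [6, 25, 26], and sign-rank 3 was reached in [16]. Ahmed, Cheung, Hatami and Sareen [1] then proved an exponentially small discrepancy bound directly for the predicate $y\ge ax+b$. All of these results concern $\mathrm{Disc}_1$. To our knowledge, no function of constant sign-rank was known to have exponentially small $\mathrm{Disc}_3$.

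For deterministic oracle protocols, Chattopadhyay, Lovett and Vinyals [8] built an infinite hierarchy from integer inner products. Their method charges each rectangle of a partition a function of its side lengths, and the norm in Section 3 is in the same spirit. Their hard functions have efficient randomized protocols; see [14] for the randomized complexity of these functions. Harms and Zamaraev [15] studied constant-cost protocols at the first few levels of sign-rank. Fang, Hambardzumyan, Harms and Hatami [13] showed that constant-cost randomized communication has no complete problem.

For representations without error, half-spaces cannot be moved to a lower dimension because of their VC dimension, and topological arguments give lower bounds even under a margin promise [17]. With error $\epsilon$, a Helly-type argument [9] gives the lower bound $1/\epsilon-1$ on approximate sign-rank whenever the sign-rank is at least that large. Bindua, Hatami, Karimi and Robere [5] proved the lower bound $\Omega_\epsilon(d)$ for a class of VC dimension $d$, as well as lower bounds from monochromatic rectangles. These bounds weaken as $\epsilon$ approaches $\frac12$, and in that range they do not separate consecutive dimensions.

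The tools we use are classical. Section 3 combines Haussler's packing lemma [18] with chaining, as in Matoušek's upper bound for combinatorial discrepancy [20]. Lemmas 4.1–4.3 are forms of known estimates for the Radon transform; see Oberlin and Stein [23]. The change of variables in Lemma 4.3 is the one used by Busemann, Drury and Christ [7, 11, 10]. We prove these lemmas in full, with constants independent of the dimension. The idea of comparing two small translates of an incidence distribution is from [16].

### 1.5 Proof overview

Let $M\ge4d$ be an integer. Alice holds $u=(X,Z)\in\mathcal X$ and Bob holds $v=(Y,W)\in\mathcal Y$, where

$$\mathcal X=\{0,\dots,M-1\}^{d-1}\times\{-M,\dots,(d+1)M-1\},\qquad \mathcal Y=\{0,\dots,M-1\}^{d}.$$

Here $X$ and $Y$ are the first $d-1$ coordinates. Define

$$f_d(u,v)=\operatorname{sign}\left(M(Z-W)-\langle X,Y\rangle-\tfrac12\right).\tag{1.1}$$

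The expression in parentheses never vanishes and has rank at most $d+1$.

We use only one property of the matrices with which $f_d$ is compared. Given a distribution $\mu$ on the columns of a matrix, call a set of rows *$\varepsilon$-separated* if any two of them disagree on a set of $\mu$-measure at least $\varepsilon$.

**Definition 1.8.** Let $k,\Lambda\ge1$ be real. A boolean matrix is *$(k,\Lambda)$-simple* if it or its transpose has the following property: for every $\mu$ and every $\varepsilon\in(0,1]$, each $\varepsilon$-separated set of rows has size at most $(\Lambda/\varepsilon)^k$.

**Theorem 1.9 (Main result; technical version).** *Let $d\ge2$, $M\ge4d$ and $\delta=4d/M$. There is a distribution $\nu$ on $\mathcal X\times\mathcal Y$ such that the following holds whenever $1\le k<d$, $0\le s\le1$ and $s<\frac{d-k}{k+1}$. If $G$ is computed by a decision tree of depth $q$ whose queries are $(k,\Lambda)$-simple matrices, then*

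$$\mathrm{Corr}_\nu(f_d,G)\le C\,d\,\delta^{s}\left(\frac{17\Lambda(d+1)}{d-k-s(k+1)}\right)^{q},$$

*where $C$ is an absolute constant.*

An ordinary discrepancy bound treats all rectangles alike. We need a bound that improves quickly as the rectangle shrinks. For a real matrix $\Psi$, write $\Psi(S\times T)$ for the sum of its entries in $S\times T$, and define the norm

$$\|\Psi\|_\alpha=\max_{S,T\ne\emptyset}\frac{|\Psi(S\times T)|}{(|S||T|)^\alpha}.$$

The proof has two steps, which meet at the choice of $\alpha$.

**Step 1: simple matrices barely change the norm.** Multiplying $\Psi$ entrywise by a $(k,\Lambda)$-simple matrix increases $\|\Psi\|_\alpha$ by at most a factor independent of the size of the matrix, provided that $\alpha>\frac k{k+1}$. The reason is that a simple matrix is a signed sum of rectangles whose relative areas have a bounded sum of $\alpha$-th powers. Matrices of sign-rank $d$ are simple with $k=d-1$.

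**Step 2: half-spaces have small norm.** The distribution $\nu$ picks a hyperplane and a point on it, and moves the point up or down by $\delta$. Let $\Psi$ be the entrywise product of $\nu$ and $f_d$. Fourier analysis shows that the two moves nearly cancel on every rectangle, but it gives the exponent $\alpha=\frac12$, which is too small for Step 1. An incidence bound gives the exponent $\frac d{d+1}$, but no cancellation. Combining them, we gain a power of $\delta$ for $\alpha$ slightly below $\frac d{d+1}$.

There is room for $\alpha$ between $\frac k{k+1}$ and $\frac d{d+1}$ exactly when $k<d$.

**Paper organization.** Section 2 fixes notation and states the two results that we quote. Section 3 carries out Step 1. Section 4 carries out Step 2, proves Theorem 1.9, and deduces the statements above.

## 2 Preliminaries

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. In particular, $C$ does not depend on $d$. The logarithm $\log$ is to base 2. The entrywise product of matrices is $A\circ B$. Lebesgue measure in the ambient dimension is $\operatorname{vol}$. Random variables are set in bold.

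**Decision trees.** A decision tree on $\mathcal X\times\mathcal Y$ is a binary tree with a boolean $\mathcal X\times\mathcal Y$ matrix, called a query, at each internal node, and a sign at each leaf. On input $(u,v)$ it branches according to the $(u,v)$ entry of the current query. One bit of communication is a query of sign-rank 1 and VC dimension at most 1. Deleting or repeating rows and columns does not increase sign-rank or VC dimension, and it preserves Definition 1.8.

**Packing and sign patterns.** The rows of a boolean matrix *shatter* a set of columns if every sign pattern on these columns occurs in some row. The VC dimension of the set of rows is the largest size of a shattered set.

**Theorem 2.1 (Haussler [18]).** *If the set of rows has VC dimension at most $k$, where $k\ge1$ is an integer, then for every distribution on the columns and every $\varepsilon\in(0,1]$, each $\varepsilon$-separated set of rows has size at most $e(k+1)(2e/\varepsilon)^k$.*

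**Theorem 2.2 (see [21, Theorem 6.2.1]).** *Let $m,D,k\ge 1$. Any $m$ real polynomials of degree at most $D$ in $k$ variables attain at most $(50Dm)^k$ sign patterns in $\{-,0,+\}^m$.*

The reference gives $(50Dm/k)^k$ for $m\ge k\ge2$. The remaining cases follow from the bound $3^m$ when $m<k$, and from the bound $2Dm+1$ when $k=1$.

**Fourier analysis.** Let $\mathbf e(t)=e^{2\pi it}$. For $g:\mathbb R^m\to\mathbb C$, put $\widehat g(\xi)=\int g(x)\mathbf e(-\langle \xi,x\rangle)\,dx$. With this normalization, Plancherel's theorem reads $\int g\overline h=\int\widehat g\,\overline{\widehat h}$.

## 3 Matrices of low dimension

We first check that the matrices in our statements are simple. The following observation is standard.

**Claim 3.1.** *Suppose that $B_{u,v}=\operatorname{sign}(\langle a_u,b_v\rangle+c_v)$, where $a_u,b_v\in\mathbb R^k$, $c_v\in\mathbb R$, and the argument of the sign is never zero. Then the rows of $B$ shatter no set of $k+1$ columns.*

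*Proof.* Given $k+1$ columns, choose coefficients $\lambda_v$, not all zero, with $\sum_v\lambda_vb_v=0$. Then $\sum_v\lambda_v(\langle a_u,b_v\rangle+c_v)$ does not depend on $u$. It is positive for a row that agrees in sign with every nonzero $\lambda_v$, and negative for a row that disagrees with every nonzero $\lambda_v$. So these two rows cannot both exist. □

Taking $a_u=(MZ-\frac12,X)$, $b_v=(1,-Y)$ and $c_v=-MW$ shows that $f_d$ has VC dimension at most $d$.

**Lemma 3.2.** *Let $k\ge1$ be an integer and let $B$ be a boolean matrix.*

1. *If $B$ has VC dimension at most $k$, then it is $(k,30)$-simple.*
2. *If $B$ has sign-rank at most $k+1$, then it is $(k,60)$-simple.*
3. *Let $D,t\ge1$. Suppose that each row $u$ has a point $\phi(u)\in\mathbb R^k$, and each column $v$ has $t$ polynomials of degree at most $D$ whose signs at $\phi(u)$ determine $B_{u,v}$. Then $B$ is $(k+\frac12,\,600k^2Dt)$-simple.*

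*Proof.* Part 1 follows from Theorem 2.1, since $e(k+1)\le(2e)^k$ and $4e^2<30$.

For part 2, write $B_{u,v}=\operatorname{sign}\langle a_u,b_v\rangle$ with vectors in $\mathbb R^{k+1}$ and nonzero inner products. After a small perturbation and a positive rescaling, the last coordinate of every $a_u$ is $1$ or $-1$. This splits the rows into two groups, and Claim 3.1 applies to each. So an $\varepsilon$-separated set has size at most $2(30/\varepsilon)^k\le(60/\varepsilon)^k$.

For part 3 we use Dudley's sampling argument [12]. Consider an $\varepsilon$-separated set of $P\ge2$ rows, and sample $m=\lceil2\ln P/\varepsilon\rceil\le4\ln P/\varepsilon$ independent columns from $\mu$. The probability that some two of the rows agree on the whole sample is at most $\binom P2e^{-\varepsilon m}<1$. Hence some sample distinguishes all $P$ rows, and Theorem 2.2 gives

$$P^{1/k}\le 50Dtm\le\frac{200Dt\ln P}{\varepsilon}.$$

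Let $\theta=\frac1k-\frac1{k+1/2}\ge\frac1{3k^2}$. Since $\ln P\le P^\theta/\theta$, we obtain $P^{1/(k+1/2)}\le600k^2Dt/\varepsilon$. □

The next lemma is Step 1 of the proof.

**Lemma 3.3.** *Let $B$ be $(k,\Lambda)$-simple, let $\frac k{k+1}<\alpha\le1$, and put $\beta=\alpha-k(1-\alpha)\in(0,1]$. Then every real matrix $\Psi$ of the same shape satisfies*

$$\|\Psi\circ B\|_\alpha\le\frac{16\Lambda}{\beta}\,\|\Psi\|_\alpha.$$

*Proof.* The norm is invariant under transposition, so assume that the bound in Definition 1.8 holds for the rows of $B$. Fix a nonempty rectangle $S\times T$. For $u\in S$, let $B_u$ be row $u$ restricted to $T$. The distance between two such rows is the fraction of $T$ on which they disagree.

For $j\ge0$, choose a maximal $2^{-j}$-separated set $P_j\subseteq S$. Then $|P_j|\le(\Lambda2^j)^k$. By maximality, there is a map $p_j:S\to P_j$ that moves each row by a distance less than $2^{-j}$. Choose $J$ with $2^J\ge|T|$, and define

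$$\pi_J(u)=p_J(u),\qquad \pi_{j-1}(u)=p_{j-1}(\pi_j(u))\quad\text{for }j=J,\dots,1.$$

Rows at distance less than $1/|T|$ are equal on $T$. Therefore

$$B_u=B_{\pi_0(u)}+\sum_{j=1}^J\left(B_{\pi_j(u)}-B_{\pi_{j-1}(u)}\right).$$

Call the first term level $0$, and the $j$-th summand level $j$. The vector at level $j$ depends on $u$ only through $\pi_j(u)$. It takes at most two nonzero values, each of absolute value at most $2$, and it is supported on at most $2^{1-j}|T|$ columns.

Put $S_{j,p}=\pi_j^{-1}(p)$ for $p\in P_j$. On these rows, level $j$ is thus a combination of at most two rectangles, each with a coefficient of absolute value at most $2$ and with at most $|S_{j,p}|\cdot 2^{1-j}|T|$ entries. It follows that

$$|(\Psi\circ B)(S\times T)|\le4\|\Psi\|_\alpha\sum_{j=0}^J\left(2^{1-j}|T|\right)^\alpha\sum_{p\in P_j}|S_{j,p}|^\alpha.$$

For each $j$, the sets $S_{j,p}$ partition $S$. By concavity, the inner sum is at most $|P_j|^{1-\alpha}|S|^\alpha$. Hence

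$$\frac{|(\Psi\circ B)(S\times T)|}{(|S||T|)^\alpha}\le8\,\Lambda^{k(1-\alpha)}\,\|\Psi\|_\alpha\sum_{j\ge0}2^{-j\beta}.$$

To finish, use $k(1-\alpha)<1$ and $1-2^{-\beta}\ge\beta/2$. □

**Corollary 3.4.** *With $\alpha$ and $\beta$ as above, suppose that $G$ is computed by a decision tree of depth at most $q$ with $(k,\Lambda)$-simple queries. Then $\|\Psi\circ G\|_\alpha\le(17\Lambda/\beta)^q\,\|\Psi\|_\alpha$.*

*Proof.* We use induction on $q$. A tree of depth zero computes a constant sign. Otherwise, let $B$ be the query at the root, and let $G_+,G_-$ be the matrices computed by the two subtrees. Then

$$G=\tfrac12(G_++G_-)+\tfrac12B\circ(G_+-G_-).$$

By Lemma 3.3, $\|\Psi\circ G\|_\alpha\le(1+16\Lambda/\beta)\max_\pm\|\Psi\circ G_\pm\|_\alpha$. Finally, $1\le\Lambda/\beta$. □

## 4 Sign-rank $d+1$ vs. sign-rank $d$

We now prove Theorem 1.9. Recall that $\delta=4d/M\le1$.

To define $\nu$, sample $\mathbf x,\mathbf y\in[0,1)^{d-1}$, $\mathbf w\in[0,1)$ and $\boldsymbol\sigma\in\{-1,1\}$ uniformly and independently. Put

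$$\mathbf z=\mathbf w+\langle\mathbf x,\mathbf y\rangle+\boldsymbol\sigma\delta\in[-1,d+1).$$

Alice and Bob receive

$$\mathbf u=(\mathbf X,\mathbf Z)=\lfloor M(\mathbf x,\mathbf z)\rfloor\in\mathcal X,\qquad \mathbf v=(\mathbf Y,\mathbf W)=\lfloor M(\mathbf y,\mathbf w)\rfloor\in\mathcal Y,$$

where the floor is taken in each coordinate. Let $\nu$ be the law of $(\mathbf u,\mathbf v)$.

Rounding down to multiples of $1/M$ changes $\mathbf z-\mathbf w$ by less than $1/M$, and each product $\mathbf x_i\mathbf y_i$ by less than $2/M$. Therefore

$$\left|\frac{\mathbf Z-\mathbf W}{M}-\frac{\langle\mathbf X,\mathbf Y\rangle}{M^2}-\boldsymbol\sigma\delta\right|<\frac{2d}M=\frac\delta2.\tag{4.1}$$

So $M(\mathbf Z-\mathbf W)-\langle\mathbf X,\mathbf Y\rangle$ is a nonzero integer with sign $\boldsymbol\sigma$, and $f_d(\mathbf u,\mathbf v)=\boldsymbol\sigma$.

For bounded Borel sets $U,V\subseteq\mathbb R^{d-1}\times\mathbb R$ and $t\in\mathbb R$, define

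$$F_{U,V}(t)=\iiint1_U\big(x,\,w+\langle x,y\rangle+t\big)\,1_V(y,w)\,dx\,dy\,dw.$$

This is the measure of the incidences between the points of $U$ and the hyperplanes of $V$, after the hyperplanes are raised by $t$. The following lemma, proved in Section 4.1, says that it varies slowly with $t$.

**Lemma 4.1.** *For $\delta>0$ and $0\le s\le\min\{1,\frac{d-1}2\}$,*

$$|F_{U,V}(\delta)-F_{U,V}(-\delta)|\lesssim\delta^s\big(\operatorname{vol}(U)\operatorname{vol}(V)\big)^{\frac{d-s}{d+1}}.$$

*Proof of Theorem 1.9.* Put $\alpha=\frac{d-s}{d+1}$ and $\Psi_{u,v}=\nu(u,v)f_d(u,v)$. Since $k\ge1$, we have $s<\frac{d-k}{k+1}\le\frac{d-1}2$, so Lemma 4.1 applies.

Given $S\subseteq\mathcal X$ and $T\subseteq\mathcal Y$, let $U=\frac1M(S+[0,1)^d)$ and $V=\frac1M(T+[0,1)^d)$. These sets have volumes $|S|M^{-d}$ and $|T|M^{-d}$, and

$$\Psi(S\times T)=\mathbb E\big[\boldsymbol\sigma\,1_U(\mathbf x,\mathbf z)\,1_V(\mathbf y,\mathbf w)\big]=\tfrac12\big(F_{U,V}(\delta)-F_{U,V}(-\delta)\big).$$

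Lemma 4.1 therefore gives $\|\Psi\|_\alpha\lesssim\delta^sM^{-2d\alpha}$.

By the assumption on $s$,

$$\beta=\alpha-k(1-\alpha)=\frac{d-k-s(k+1)}{d+1}>0,$$

so Corollary 3.4 applies. Since $|\mathcal X||\mathcal Y|=(d+2)M^{2d}$, we conclude that

$$\mathrm{Corr}_\nu(f_d,G)=|(\Psi\circ G)(\mathcal X\times\mathcal Y)|\le\big((d+2)M^{2d}\big)^\alpha\,\|\Psi\circ G\|_\alpha\lesssim d\,\delta^s\left(\frac{17\Lambda}\beta\right)^q.\qquad\square$$

### 4.1 Invariance of incidences under translation

In this subsection and the next, fix $U$ and $V$, and write $F=F_{U,V}$ and $a=\operatorname{vol}(U)\operatorname{vol}(V)$. We need two estimates. The first controls the high frequencies of $F$.

**Lemma 4.2.** *There is an integrable function $\Phi$ such that $F(t)=\int\Phi(\tau)\mathbf e(\tau t)\,d\tau$ for every $t$, and*

$$\int|\tau|^{\frac{d-1}2}|\Phi(\tau)|\,d\tau\le a^{1/2}.$$

*Proof.* Take Fourier transforms in the last coordinate:

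$$g_\tau(x)=\int1_U(x,z)\mathbf e(-\tau z)\,dz,\qquad h_\tau(y)=\int1_V(y,w)\mathbf e(-\tau w)\,dw.$$

For fixed $x$, $y$ and $t$, Plancherel's theorem gives

$$\int1_U(x,w+\langle x,y\rangle+t)\,1_V(y,w)\,dw=\int g_\tau(x)\overline{h_\tau(y)}\,\mathbf e\big(\tau\langle x,y\rangle+\tau t\big)\,d\tau.$$

By Cauchy–Schwarz in $\tau$ and the boundedness of $U$ and $V$, the integrand on the right is absolutely integrable in $(x,y,\tau)$. Integrating over $x$ and $y$ gives the required representation, with

$$\Phi(\tau)=\iint g_\tau(x)\overline{h_\tau(y)}\,\mathbf e(\tau\langle x,y\rangle)\,dx\,dy=\int\widehat{g_\tau}(-\tau y)\,\overline{h_\tau(y)}\,dy.$$

For $\tau\neq0$, the function $y\mapsto\widehat{g_\tau}(-\tau y)$ on $\mathbb R^{d-1}$ has $L^2$ norm $|\tau|^{-(d-1)/2}\|g_\tau\|_{L^2}$. Applying Cauchy–Schwarz first in $y$ and then in $\tau$, we get

$$\int|\tau|^{\frac{d-1}2}|\Phi(\tau)|\,d\tau\le\left(\int\|g_\tau\|_{L^2}^2\,d\tau\right)^{1/2}\left(\int\|h_\tau\|_{L^2}^2\,d\tau\right)^{1/2}.$$

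By Plancherel's theorem, the two integrals on the right equal $\operatorname{vol}(U)$ and $\operatorname{vol}(V)$. □

The second estimate controls the size of $F$. It is proved in Section 4.2.

**Lemma 4.3.** *For every $t$, we have $0\le F(t)\le8\,a^{d/(d+1)}$.*

*Proof of Lemma 4.1.* By Lemma 4.3 we may assume that $a>0$. Let $\lambda=a^{-1/(d+1)}$. The claimed bound is

$$|F(\delta)-F(-\delta)|\lesssim(\lambda\delta)^s\,a^{d/(d+1)}.$$

If $\lambda\delta\ge1$, this follows from Lemma 4.3. So assume that $\lambda\delta<1$.

Fix, once and for all, a Schwartz function $\kappa$ on $\mathbb R$ with $0\le\widehat\kappa\le1$ and $\widehat\kappa=1$ on $[-1,1]$. Let $F_1$ be the convolution of $F$ with $t\mapsto\lambda\kappa(\lambda t)$, and let $F_2=F-F_1$.

*Low frequencies.* We have $\sup|F_1'|\le\lambda\|\kappa'\|_{L^1}\sup|F|$. By Lemma 4.3, and because $s\le1$,

$$|F_1(\delta)-F_1(-\delta)|\lesssim\lambda\delta\cdot a^{d/(d+1)}\le(\lambda\delta)^s\,a^{d/(d+1)}.$$

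*High frequencies.* By Lemma 4.2,

$$F_2(t)=\int_{|\tau|\ge\lambda}\Phi(\tau)\big(1-\widehat\kappa(\tau/\lambda)\big)\mathbf e(\tau t)\,d\tau.$$

Since $0\le s\le1$, we have

$$|\mathbf e(\tau\delta)-\mathbf e(-\tau\delta)|\le\min\{2,4\pi|\tau|\delta\}\le4\pi(|\tau|\delta)^s.$$

Since $s\le\frac{d-1}2$, we have $|\tau|^s\le\lambda^{s-\frac{d-1}2}|\tau|^{\frac{d-1}2}$ for $|\tau|\ge\lambda$. Lemma 4.2 now gives

$$|F_2(\delta)-F_2(-\delta)|\le4\pi(\lambda\delta)^s\,\lambda^{-\frac{d-1}2}a^{1/2}=4\pi(\lambda\delta)^s\,a^{d/(d+1)}.$$

Adding the two estimates proves the lemma. □

### 4.2 Incidences between small sets

For $x_1,\dots,x_d\in\mathbb R^{d-1}$, let $\Delta(x_1,\dots,x_d)$ be the absolute value of the determinant of the $d\times d$ matrix with rows $(1,x_i)$. We use the fact that random points of a set of large volume span a large simplex on average.

**Claim 4.4.** *Every bounded Borel set $Q\subseteq\mathbb R^{d-1}$ satisfies*

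$$\int_{Q^d}\Delta(x_1,\dots,x_d)\,dx_1\cdots dx_d\ge8^{-d}\operatorname{vol}(Q)^{d+1}.$$

*Proof.* Assume that $\operatorname{vol}(Q)>0$, and sample $\mathbf x_1,\dots,\mathbf x_{2d}$ independently and uniformly from $Q$. For a set $I=\{i_1<\dots<i_d\}$ of indices, write $\Delta_I=\Delta(\mathbf x_{i_1},\dots,\mathbf x_{i_d})$. This is positive almost surely. The parallelepiped

$$\Pi_I=\Big\{\mathbf x_{i_1}+\sum_{j=2}^dc_j(\mathbf x_{i_j}-\mathbf x_{i_1}):\ |c_j|\le1\Big\}$$

has volume $2^{d-1}\Delta_I$.

Choose $\mathbf I$ uniformly among the sets that maximize $\Delta_I$. Write $(1,\mathbf x_{2d})=\sum_{i\in\mathbf I}c_i(1,\mathbf x_i)$. The coefficients sum to $1$. By Cramer's rule and maximality, they satisfy $|c_i|\le1$. Hence $\mathbf x_{2d}\in\Pi_{\mathbf I}$.

By symmetry, $2d\notin\mathbf I$ with probability $\frac12$. For a fixed set $I$ that does not contain $2d$, the point $\mathbf x_{2d}$ is independent of $\Pi_I$. A union bound over these sets gives

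$$\frac12\le\sum_{I\not\ni2d}\Pr[\mathbf x_{2d}\in\Pi_I]\le\binom{2d-1}{d}\frac{2^{d-1}\,\mathbb E\,\Delta_{\{1,\dots,d\}}}{\operatorname{vol}(Q)}.$$

Since $\binom{2d-1}d\le4^d$, we get $\mathbb E\,\Delta_{\{1,\dots,d\}}\ge8^{-d}\operatorname{vol}(Q)$. Multiplying by $\operatorname{vol}(Q)^d$ proves the claim. □

*Proof of Lemma 4.3.* Translating $U$ preserves its volume, so we may take $t=0$. For $(y,w)\in\mathbb R^{d-1}\times\mathbb R$, let

$$Q_{y,w}=\{x\in\mathbb R^{d-1}:(x,w+\langle x,y\rangle)\in U\}.$$

Fix $x_1,\dots,x_d$ with $\Delta(x_1,\dots,x_d)\ne0$. The linear map that sends $(w,y)\in\mathbb R^d$ to $(w+\langle x_i,y\rangle)_{i=1}^d$ has determinant $\pm\Delta(x_1,\dots,x_d)$. Changing variables,

$$\Delta(x_1,\dots,x_d)\iint\prod_{i=1}^d1_U(x_i,w+\langle x_i,y\rangle)\,dy\,dw=\prod_{i=1}^d\int1_U(x_i,z)\,dz.$$

The tuples with $\Delta=0$ form a null set. Integrating over $x_1,\dots,x_d$ and applying Claim 4.4, we obtain

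$$\operatorname{vol}(U)^d=\iint\left(\int_{Q_{y,w}^{\,d}}\Delta\right)dy\,dw\ge8^{-d}\iint\operatorname{vol}(Q_{y,w})^{d+1}\,dy\,dw.$$

Hölder's inequality then gives

$$F(0)=\iint_V\operatorname{vol}(Q_{y,w})\,dy\,dw\le\operatorname{vol}(V)^{\frac d{d+1}}\big(8^d\operatorname{vol}(U)^d\big)^{\frac1{d+1}}\le8\,a^{\frac d{d+1}}.\qquad\square$$

This completes the proof of Theorem 1.9.

### 4.3 The main theorem and its corollaries

Given $n\ge d\log(8d)$, put $M=\lfloor2^{n/d-1}\rfloor$. Then $M\ge4d$ and

$$|\mathcal Y|\le|\mathcal X|=(d+2)M^d\le(2M)^d\le2^n.$$

We regard $f_d$ as a function of $n$-bit inputs by repeating rows and columns, and we give the added copies weight zero under $\nu$. We have $2^{-n/d}\le\delta\le16d\cdot2^{-n/d}$, and hence

$$\delta^{1/d}\le6\cdot2^{-n/d^2}.\tag{4.2}$$

*Proof of Theorem 1.3.* The sign-rank and VC dimension of $f_d$ were bounded after (1.1) and Claim 3.1. By Lemma 3.2, $B$ is $(d-1,60)$-simple. Apply Theorem 1.9 with $q=1$, $k=d-1$ and $s=\frac1d(1-\frac1n)$. Then $d-k-s(k+1)=\frac1n$ and $\delta^s\le2\delta^{1/d}$. By (4.2), the correlation is $O(d^2n\cdot2^{-n/d^2})$. □

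*Proof of Corollary 1.4.* By (1.1), each $v\in\mathcal Y$ defines a half-space in $\mathbb R^d$. Draw $v$ from its marginal under $\nu$, and let $\nu_v$ be the conditional law of $u$. Put $B_{u,v}=h_v(\phi(u))$. The average error is at least $\frac12-\frac12\mathrm{Corr}_\nu(f_d,B)$.

In part 1, shift each half-space $h_v$ slightly so that its boundary contains no point of $\phi(\mathcal X)$ and no label changes. This shows that $B$ has sign-rank at most $d$, so Theorem 1.3 applies.

In part 2, Lemma 3.2 shows that $B$ is $(d-\frac12,600d^2Dt)$-simple. Apply Theorem 1.9 with $q=1$, $k=d-\frac12$ and $s=\frac1{4d}$. Then $d-k-s(k+1)\ge\frac3{16}$, and (4.2) bounds the correlation by $O(d^4Dt\cdot2^{-n/(4d^2)})$. □

*Proof of Corollary 1.5.* Some choice of the public coins gives a decision tree of depth at most $q$ whose correlation with $f_d$ under $\nu$ is at least $2\eta$. Its queries are $(d-1,60)$-simple. Theorem 1.9 with $s=\frac1{2d}$, together with (4.2), gives

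$$\eta\lesssim d\cdot2^{-n/(2d^2)}\big(2040(d+1)\big)^q.$$

Take logarithms. □

*Proof of Corollary 1.6.* Suppose that $H$ has $r$ rows and $c$ columns, and let $d=\max\{2,\,c+\lceil\log r\rceil\}$. If the rows of a matrix shatter $d$ columns, then the matrix contains $H$: prescribe the rows of $H$ on the first $c$ columns, and use the remaining columns to make the chosen rows distinct. So every matrix in $\mathcal O$ has VC dimension at most $d-1$, and Corollary 1.5 applies to $f_d$. □

*Proof of Corollary 1.7.* Both quantities are at most $d+1$, and the probabilistic sign-rank is the smaller one. Suppose that it is at most $d$. Averaging over the random matrix, some matrix of sign-rank at most $d$ has correlation at least $1-2\epsilon$ with $f_d$ under $\nu$. This contradicts Theorem 1.3 if $C$ is large enough. □

### 4.4 Tightness

Once the coordinate $X_1$ is fixed, the term $X_1Y_1$ in (1.1) can be merged with $MW$, and the rank drops to at most $d$. So Alice can announce $X_1$, after which one query of sign-rank at most $d$ computes $f_d$. This protocol has cost at most $n/d+1$.

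The same observation bounds $\mathrm{Disc}_d(f_d)$ from below. Under any distribution, some value of $X_1$ has probability at least $1/M$. Let $B$ equal $f_d$ on the rows with this value, and the better constant on all other rows. Constant rows do not raise the rank, because Bob's vector has a constant coordinate. Therefore

$$2^{-n/d}\le\mathrm{Disc}_d(f_d)\le O\big(d^2n\cdot2^{-n/d^2}\big).$$

Thus $\mathrm{Disc}_d(f_d)=2^{-\Theta(n)}$ for every fixed $d\ge 2$. We do not know the correct dependence of the exponent on $d$.

When the dimension is reduced by more than half, our bound for $\nu$ is sharp up to a factor polynomial in $d$. Let $k\ge1$ be an integer with $d\ge2k+2$. Theorem 1.9 with $s=1$ shows that every matrix of VC dimension at most $k$ has correlation $O(d^3/M)$ with $f_d$ under $\nu$.

In the other direction, let $L=(Z-W)/M-\langle X,Y\rangle/M^2$. By (4.1), $\mathbb E_\nu[f_dL]\ge\delta/2$. The matrix $L$ is a sum of $d+1$ products of a function of $u$ and a function of $v$, and the maximum absolute values of these products add up to at most $2d+1$. Hence $L/(2d+1)$ is a convex combination of boolean matrices of rank one. One of them has correlation at least $\delta/(4d+2)\ge1/(2M)$ with $f_d$. So in this range, matrices of VC dimension $k$ do no better under $\nu$ than matrices of rank one, up to a factor $O(d^3)$.

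## References

[1] M. Ahmed, T.-M. Cheung, H. Hatami, and K. Sareen: Communication complexity and discrepancy of halfplanes. In *Proc. SoCG*, 2024.

[2] J. Alman and R. Williams: Probabilistic rank and matrix rigidity. In *Proc. STOC*, 2017.

[3] N. Alon, A. Gonen, E. Hazan, and S. Moran: Boosting simple learners. In *Proc. STOC*, 2021.

[4] L. Babai, P. Frankl, and J. Simon: Complexity classes in communication complexity theory. In *Proc. FOCS*, pp. 337–347, 1986.

[5] R. Bindua, H. Hatami, H. Karimi, and R. Robere: Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.

[6] H. Buhrman, N. Vereshchagin, and R. de Wolf: On computation and communication with small bias. In *Proc. CCC*, pp. 24–32, 2007.

[7] H. Busemann: Volume in terms of concurrent cross-sections. *Pacific J. Math.*, 3:1–12, 1953.

[8] A. Chattopadhyay, S. Lovett, and M. Vinyals: Equality alone does not simulate randomness. In *Proc. CCC*, 2019.

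[9] B. Chornomaz, S. Moran, and T. Waknine: On reductions and representations of learning problems in Euclidean spaces. In *Proc. STOC*, 2025.

[10] M. Christ: Estimates for the $k$-plane transform. *Indiana Univ. Math. J.*, 33:891–910, 1984.

[11] S. W. Drury: $L^p$ estimates for the X-ray transform. *Illinois J. Math.*, 27:125–129, 1983.

[12] R. M. Dudley: Central limit theorems for empirical measures. *Ann. Probab.*, 6:899–929, 1978.

[13] Y. Fang, L. Hambardzumyan, N. Harms, and P. Hatami: No complete problem for constant-cost randomized communication. In *Proc. STOC*, 2024.

[14] M. Göös, N. Harms, F. K. Richter, and A. Sofronova: No constant-cost protocol for point–line incidence. arXiv:2604.03805, 2026.

[15] N. Harms and V. Zamaraev: Randomized communication and implicit representations for matrices and graphs of small sign-rank. In *Proc. SODA*, 2024. arXiv:2307.04441.

[16] H. Hatami, K. Hosseini, and S. Lovett: Sign-rank vs. discrepancy. *Theory of Computing*, 18(19):1–22, 2022.

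[17] H. Hatami, K. Hosseini, and X. Meng: A Borsuk–Ulam lower bound for sign-rank and its applications. In *Proc. STOC*, 2023.

[18] D. Haussler: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.

[19] P. Kamath, O. Montasser, and N. Srebro: Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Proc. COLT*, 2020.

[20] J. Matoušek: Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 13:593–601, 1995.

[21] J. Matoušek: *Lectures on Discrete Geometry*. Springer, 2002.

[22] N. Nisan: The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, vol. 1, pp. 301–315, 1993.

[23] D. M. Oberlin and E. M. Stein: Mapping properties of the Radon transform. *Indiana Univ. Math. J.*, 31:641–650, 1982.

[24] R. Paturi and J. Simon: Probabilistic communication complexity. *J. Comput. System Sci.*, 33(1):106–123, 1986.

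[25] A. A. Sherstov: Halfspace matrices. *Comput. Complexity*, 17(2):149–178, 2008.

[26] A. A. Sherstov: The hardest halfspace. *Comput. Complexity*, 30(2):11, 2021.
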